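\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ball}{B_2^d}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\est}{\widehat\theta}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}}

\title{Random Signs and Steady Contraction: A Short Proof of
High-Probability $\widetilde O(\sqrt{dT})$ Regret for Adversarial
Linear Bandits on the Euclidean Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayo recently showed that adversarial linear bandits on the Euclidean ball
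admit anytime, high-probability $\widetilde O(\sqrt{dT})$ regret against
adaptive adversaries, with $O(d)$ time and memory per round. We give a short,
elementary proof of this result, with the sharper bound
$134\sqrt{T\{d\log(eT)+\log(1/\delta)\}}$. Our learner explores with random
sign vectors and shrinks its state slightly in every round. Its analysis is
one scalar supermartingale followed by a union bound over a net. The net does
not change the rate, because the confidence term for a fixed comparator is
free of the dimension. An appendix also gives a short proof of the original
bound for Mayo's own algorithm.
\end{abstract}

\section{Introduction}

A learner repeatedly picks a point $a_t$ of the unit ball
$\ball\subset\R^d$ and is told only its loss $\ip{a_t}{\theta_t}$. The
vector $\theta_t\in\ball$ is set by an adversary who has seen all earlier
play. The regret $\Reg_T$ compares the learner's total loss with that of the
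best point in hindsight, which is itself random.

\citet[Theorem~6]{bck} proved a bound of order $\sqrt{dT\log T}$ in
expectation for a fixed comparator, and raised the question of a
high-probability version. \citet[Theorem~1]{mayo} settled it with a learner
that uses $O(d)$ time and memory per round and, with probability at least
$1-\delta$, satisfies
\begin{equation}
 \Reg_T\le C_0\sqrt{dT\log(eT)\{\log(e/\delta)+\log\log(e^2T)\}}
 \qquad\text{for all }T\ge1,
 \label{eq:mayo}
\end{equation}
where $C_0$ is an absolute constant. We obtain a stronger guarantee from a
simpler learner.

\begin{theorem}[Anytime regret with additive confidence]
\label{thm:main}
Let $d\ge2$ and $\delta\in(0,1)$. Algorithm~1, restarted as in
Section~\ref{sec:restart}, has inputs $d,\delta$ only and uses $O(d)$ time
and memory per round. For any nonanticipating adaptive adversary, with
probability at least $1-\delta$,
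\[
 \Reg_T\le134\sqrt{T\{d\log(eT)+\log(1/\delta)\}}
 \qquad\text{for all }T\ge1.
\]
\end{theorem}

Since $d\log(eT)+\log(1/\delta)\le d\log(eT)\log(e/\delta)$, this gives
\eqref{eq:mayo} with $C_0=134$. Mayo states \eqref{eq:mayo} for a particular
learner, adaptive radial QIX. To cover that literal statement too, we prove
it in Appendix~\ref{app:qix}. Theorem~\ref{thm:main} does not use the
appendix.

\paragraph{Approach.}
Let $z_t$ be the mean action and $p_t=1-\nm{z_t}$ the exploration
probability, which we keep above a parameter $\gamma$. Fix a comparator $v$
and put $V_t=\nm{z_t-v}^2/p_t$. Two observations drive the proof.
\begin{enumerate}
\item If the learner explores with random signs, the noise in its comparison
with $v$ is sub-exponential, with variance $O(1+V_t)$ and scale
$O(1/\gamma)$. Neither involves $d$.
\item Dividing the state by $1+2\gamma^2/d$ in every round subtracts
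$\gamma(V_t-2)$ from that round's regret bound. This cancels the variance
term as it arises.
\end{enumerate}
Failure probability $e^{-\ell}$ therefore costs only $16\ell/\gamma$. A net
of comparators needs $\ell$ of order $d\log(1/\gamma)$, and regularisation
already costs $d\log(1/\gamma)/\gamma$. So the union bound loses only a
constant factor.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:algorithm}
defines the learner and proves two small lemmas.
Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}.

\subsection{Related work}

\begin{table}[ht]
\centering\small
\caption{Regret bounds on the ball. The last four rows hold with high
probability against adaptive adversaries.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Reference & Order of the bound & Horizon\\
\midrule
\citet{bck} & $\sqrt{dT\log T}$, expected, fixed comparator & known\\
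\citet{ar} & $d^{3/2}\sqrt T$, up to logarithms & known\\
\citet{zl} & $d\sqrt T$, up to logarithms & known\\
\citet{mayo} & $\sqrt{dT\log(eT)\{\log(e/\delta)+\log\log(e^2T)\}}$ & unknown\\
Theorem~\ref{thm:main} & $\sqrt{T\{d\log(eT)+\log(1/\delta)\}}$ & unknown\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists earlier rates. The closest work is \citet{mayo},
which contains the only previous proof of \eqref{eq:mayo} that we know. That
proof is designed to avoid a net. It uses exploration matched to the barrier
Hessian, a biased estimator, a data-dependent scale, a matrix test for when
to contract, and a unitary dilation of a vector recursion. The proof of
Theorem~\ref{thm:main} needs none of these. We do take from Mayo the idea
that contracting the state earns credit proportional to a comparator's
squared distance. A dimension-free directional variance bound, for spherical
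exploration, also appears there as Lemma~2(b).

Our potential, its stability bound and the form of our estimator are those of
\citet{bck}, who explore along coordinates. Offsetting the variance by a
linear bias in every round and then passing to a net is the plan of
\citet[Section~5.2]{ar}, building on \citet{acfs} and \citet{bartlett}.
\citet{lee} obtain negative regret from increasing learning rates.
\citet{zl} use biases along the gradient of the regulariser, and our
contraction is a bias of this kind.

Sign perturbations are classical \citep{spall}, and \citet{shamir} uses them
to estimate linear losses on the ball. \citet[Appendix~A]{hz} combine a
sub-exponential bound for a one-point estimator with a factor $2^d$ for
uniformity, obtaining $T^{3/4}$ regret for convex losses. As we do, they
treat the played loss, the linear term and the stability term as one random
variable. What is new here is that such tails, together with a fixed
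contraction rate, suffice for the $\sqrt{dT\log T}$ rate.

\section{Problem setting}
\label{sec:setting}

Let $\mathcal F_t$ be generated by the adversary's randomisation and the
learner's first $t$ draws. A nonanticipating adaptive adversary is any
sequence $\theta_t\in\ball$ that is \emph{predictable}, meaning that
$\theta_t$ is $\mathcal F_{t-1}$-measurable. The learner chooses
$a_t\in\ball$ using fresh randomness and sees $Y_t=\ip{a_t}{\theta_t}$. Its
regret is
\[
 \Reg_T=\max_{v\in\ball}\sum_{t=1}^T\ip{a_t-v}{\theta_t}.
\]

\paragraph{Notation.}
We write $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$, and $\nm\cdot$ is the
Euclidean norm. We use Ville's inequality \citep{ville}: a nonnegative
supermartingale started at $1$ ever reaches $e^\ell$ with probability at most
$e^{-\ell}$.

\section{Sign exploration with steady contraction}
\label{sec:algorithm}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
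\textbf{Algorithm 1} (parameter $\gamma\in(0,1/2]$).
Set $\eta=\gamma/d$, $R=1/\gamma-1$ and $x_1=0$. In round $t$:
\begin{enumerate}
\item \emph{Contract.} Set $c_t=\max\{1+2\gamma\eta,\ \nm{x_t}/R\}$,
$y_t=x_t/c_t$ and $p_t=1/(1+\nm{y_t})$.
\item \emph{Sample.} Draw $Z_t\sim\mathrm{Bernoulli}(p_t)$ and, independently,
$\sigma_t$ uniform on $\{-1,1\}^d$. Play $a_t=\sigma_t/\sqrt d$ if $Z_t=1$,
and $a_t=y_t/\nm{y_t}$ otherwise.
\item \emph{Update.} Set $\est_t=dZ_tY_ta_t/p_t$ and
$x_{t+1}=y_t-\eta\est_t$.
\end{enumerate}
\end{minipage}}
\end{center}

If $y_t=0$ then $p_t=1$, so the action is always defined.

\subsection{Sampling and estimating losses}

Put $z_t=p_ty_t$. We have $\nm{y_t}\le R$ and
$\est_t=(Z_t/p_t)\ip{\sigma_t}{\theta_t}\sigma_t$. Hence
\begin{equation}
 p_t\ge\gamma,\qquad \nm{z_t}=1-p_t,\qquad
 \E_ta_t=z_t,\qquad \E_t\est_t=\theta_t,
 \label{eq:basic}
\end{equation}
and, because $\nm{\sigma_t}^2=d$,
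\begin{equation}
 \eta p_t\nm{\est_t}\le\gamma,\qquad
 \eta p_t\nm{\est_t}^2=\gamma\ip{\theta_t}{\est_t}.
 \label{eq:size}
\end{equation}

\begin{lemma}[Dimension-free moments]
\label{lem:moments}
For every predictable $w\in\R^d$ and every integer $k\ge2$,
\[
 \E_t|\ip w{\est_t}|^k\le2^{k-1}k!\,\nm w^k/p_t^{k-1}.
\]
\end{lemma}

\begin{proof}
Expanding the power and comparing term by term with a standard Gaussian
vector gives Khintchine's bound
$\E\ip{\sigma_t}u^{2k}\le(2k-1)!!\,\nm u^{2k}\le2^{k-1}k!\,\nm u^{2k}$ for
fixed $u$. Now apply Cauchy--Schwarz to
$\E_t|\ip w{\est_t}|^k
=p_t^{1-k}\,\E_t|\ip{\sigma_t}{\theta_t}\ip{\sigma_t}w|^k$.
\end{proof}

This is where the signs matter. With coordinate exploration the second moment
can be as large as $d\nm w^2/p_t$.

\subsection{The potential}

Let $\Psi(y)=\nm y-\log(1+\nm y)$. Its gradient is $y/(1+\nm y)$, so
$\nabla\Psi(y_t)=z_t$.

\begin{lemma}[Stability]
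\label{lem:taylor}
The function $\Psi$ is convex. If $p=1/(1+\nm y)$ and $p\nm h<1$, then
\[
 \Psi(y+h)\le\Psi(y)+\ip{\nabla\Psi(y)}h+\frac{p\nm h^2}{2(1-p\nm h)}.
\]
\end{lemma}

\begin{proof}
The Hessian at $u$ has eigenvalues $(1+\nm u)^{-1}$ and $(1+\nm u)^{-2}$, and
is continuous at the origin. On the segment from $y$ to $y+h$ we have
$1+\nm u\ge(1-p\nm h)/p$. Apply Taylor's theorem.
\end{proof}

\subsection{Restarts and computation}
\label{sec:restart}

For $n=1,2,4,\ldots$, run a fresh copy of Algorithm~1 on the block of rounds
$n,\ldots,2n-1$, with
\[
 \gamma=\min\{1/2,\sqrt{L_n/n}\},\qquad L_n=d\log(en)+\log(1/\delta).
\]
The learner stores one vector between rounds and performs a constant number
of vector operations in each, so it needs $O(d)$ time and memory per round.

\section{Regret analysis}
\label{sec:analysis}

\begin{proposition}[One comparator]
\label{prop:fixed}
Run Algorithm~1 without restarts. Fix $\ell>0$ and $v$ with
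$\nm v\le1-\gamma$. With probability at least $1-e^{-\ell}$, for all $T\ge1$,
\[
 \sum_{t=1}^T\ip{a_t-v}{\theta_t}
 \le4\gamma T+\frac{d\log(1/\gamma)+16\ell}{\gamma}.
\]
\end{proposition}

Steps 1--3 prove the proposition, and Step 4 deduces
Theorem~\ref{thm:main}. Throughout, put
\[
 \Phi(x)=\Psi(x)-\ip vx,\qquad
 V_t=\frac{\nm{z_t-v}^2}{p_t},\qquad
 w_t=v-z_t+\gamma\theta_t.
\]
Both $V_t$ and $w_t$ are predictable, and $\nabla\Phi(y_t)=z_t-v$.

\step{1}{Extract the credit from the contraction}
By convexity,
\[
 \Phi(x_t)-\Phi(y_t)\ge(c_t-1)\ip{z_t-v}{y_t}\ge2\gamma\eta\ip{z_t-v}{y_t}.
\]
The second inequality is an equality unless $c_t>1+2\gamma\eta$. In that case
$\nm{y_t}=R$, so $\nm{z_t}=1-\gamma\ge\nm v$ and the inner product is
nonnegative. Next, $y_t=z_t/p_t$ and $\nm{z_t}^2\ge1-2p_t$ give
\[
 2\ip{z_t-v}{y_t}=\frac{\nm{z_t-v}^2+\nm{z_t}^2-\nm v^2}{p_t}\ge V_t-2.
\]
Therefore
\begin{equation}
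 \Phi(y_t)\le\Phi(x_t)-\eta\gamma(V_t-2).
 \label{eq:credit}
\end{equation}

\step{2}{Telescope the potential}
Apply Lemma~\ref{lem:taylor} with $h=-\eta\est_t$. By \eqref{eq:size} we have
$p_t\nm h\le1/2$, and
\begin{equation}
 \Phi(x_{t+1})-\Phi(y_t)
 \le\eta\ip{v-z_t}{\est_t}+\eta^2p_t\nm{\est_t}^2
 =\eta\ip{w_t}{\est_t}.
 \label{eq:update}
\end{equation}
The potential starts at $\Phi(x_1)=0$. It also satisfies
$\Phi(x)\ge\gamma\nm x-\log(1+\nm x)\ge-\log(1/\gamma)$, since
$1+\nm x\le e^{\gamma\nm x}/\gamma$. Sum \eqref{eq:credit} and
\eqref{eq:update} over $t$, divide by $\eta$, and add the regret against $v$
to both sides. With $W_t=\ip{a_t-v}{\theta_t}+\ip{w_t}{\est_t}$, the result is
\begin{equation}
 \sum_{t=1}^T\ip{a_t-v}{\theta_t}
 \le\frac{d\log(1/\gamma)}\gamma+4\gamma T+M_T,
 \qquad M_T=\sum_{t=1}^T\{W_t-\gamma(V_t+2)\}.
 \label{eq:pathwise}
\end{equation}

\step{3}{Bound the noise with one supermartingale}
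By \eqref{eq:basic},
\[
 \E_tW_t=\gamma\nm{\theta_t}^2\le\gamma,\qquad
 \frac{\nm{w_t}}{p_t}\le\frac2\gamma,\qquad
 \frac{\nm{w_t}^2}{p_t}\le2V_t+\frac{2\gamma^2}{p_t}\le2V_t+1.
\]
Use $|\ip{a_t-v}{\theta_t}|\le2$, the inequality
$|a+b|^k\le2^{k-1}(|a|^k+|b|^k)$ and Lemma~\ref{lem:moments}. For $k\ge2$,
\[
 \frac{\E_t|W_t|^k}{k!}
 \le4^{k-1}\Bigl\{1+(2V_t+1)\Bigl(\frac2\gamma\Bigr)^{k-2}\Bigr\}
 \le8(V_t+1)\Bigl(\frac8\gamma\Bigr)^{k-2}.
\]
With $\lambda=\gamma/16$, summing the exponential series gives
\[
 \E_te^{\lambda W_t}\le1+\lambda\gamma+16\lambda^2(V_t+1)
 =1+\lambda\gamma(V_t+2)\le e^{\lambda\gamma(V_t+2)}.
\]
Thus $e^{\lambda M_T}$ is a supermartingale. By Ville's inequality, with
probability at least $1-e^{-\ell}$ we have $M_T\le16\ell/\gamma$ for all $T$.
With \eqref{eq:pathwise}, this proves Proposition~\ref{prop:fixed}.\qed

\step{4}{Take a net and conclude Theorem~\ref{thm:main}}
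Let $\mathcal N$ be a maximal $\gamma$-separated subset of $(1-\gamma)\ball$.
The open balls of radius $\gamma/2$ around its points are disjoint and lie in
$\ball$, so $|\mathcal N|\le(2/\gamma)^d$. Every point of $\ball$ is within
$2\gamma$ of $\mathcal N$, and moving the comparator that far changes the
regret by at most $2\gamma T$. Apply Proposition~\ref{prop:fixed} to each
point of $\mathcal N$ with $\ell=d\log(2/\gamma)+\log(1/\delta')$. With
probability at least $1-\delta'$, a single run satisfies
\begin{equation}
 \Reg_T\le6\gamma T+\frac{17d\log(2/\gamma)+16\log(1/\delta')}\gamma
 \qquad\text{for all }T\ge1.
 \label{eq:uniform}
\end{equation}

Use \eqref{eq:uniform} on the block of length $n$ with $\delta'=\delta/(2n)$.
These failure probabilities sum to $\delta$. If $L_n\le n/4$, then
$\gamma=\sqrt{L_n/n}\ge1/\sqrt n$, so $d\log(2/\gamma)$ and $\log(1/\delta')$
are both at most $L_n$. Every prefix of the block then has regret at most
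$39\sqrt{nL_n}$. If $L_n>n/4$, the same bound is trivial, because the regret
is at most $2n\le4\sqrt{nL_n}$. A maximum of sums is at most the sum of the
maxima, so for all $T$,
\[
 \Reg_T\le\sum_{n=2^i\le T}39\sqrt{nL_n}
 \le39(2+\sqrt2)\sqrt{TL_T}\le134\sqrt{TL_T}.
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Discussion}

A union bound over the ball adds about $d\log T$ to $\log(1/\delta)$. This
costs a factor $\sqrt d$ if the fixed-comparator bound contains the product
$d\log(1/\delta)$. Proposition~\ref{prop:fixed} has a sum in place of that
product, which is why a plain net is enough.

Algorithm~1 is tuned for the worst case. We do not reprove the data-dependent
guarantees or the lower bounds of \citet{mayo}, and we do not know whether a
steady contraction can deliver those guarantees.

\section*{AI disclosure}
This paper, including its proofs, was written by an AI model. The proofs have
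not been machine-checked.

\appendix

\section{The original bound for adaptive radial QIX}
\label{app:qix}

\begin{theorem}[Mayo's Theorem 1]
\label{thm:qix}
Let $d\ge2$ and $\delta\in(0,1)$. For any nonanticipating adaptive adversary,
the algorithm of Section~\ref{app:def} satisfies \eqref{eq:mayo} with
probability at least $1-\delta$.
\end{theorem}

The lifted norm, the trigger count and the balance of noise against credit
within an epoch follow \citet{mayo}, and we reprove what we use. There are
three savings.
\begin{itemize}
\item The regret inequality itself bounds the state (Step 2 below). This
removes the radial potential, the drift analysis and their concentration
event.
\item Bounds up to constants replace the exact moment and Schur-complement
calculations, and Lemma~\ref{lem:taylor} replaces self-concordance.
\item The hyperbolic cosine argument of \citet{pinelis} replaces the
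dilation. Mayo remarks that this is possible.
\end{itemize}
Notation is local to this appendix, except for $\Psi$. The symbols $\lesssim$
and $C$ stand for absolute constants, and $\nm x_M^2=x^\top Mx$.

\subsection{The algorithm}
\label{app:def}

For $j\ge0$, put
\[
 \ell_j=\log\frac{4\pi^2(j+1)^2}{3\delta},\qquad
 \omega_j^2=\frac{\ell_j}{48(j+1)},\qquad
 \kappa_j=\frac{12d(d+3)}{(d+4)(7d+6)}\max\{d,j+1\}\,\ell_j^2 .
\]
The fraction in $\kappa_j$ lies in $[1,2]$. Also $\ell_0>5/2$,
$\ell_j\le(j+1)\ell_0$, the $\omega_j$ decrease, and
$\sum_je^{-\ell_j}=\delta/8$. Let $\beta_0=\sqrt{\kappa_0}$, $B_j=2^j\beta_0$
and $j(\beta)=\lfloor\log_2(\beta/\beta_0)\rfloor$. Starting from
$\Theta_0=0$ and $\widehat V_0=0$, round $t$ runs as follows.
\begin{enumerate}
\item With $h_t=\nm{\Theta_{t-1}}$ and $j_t=j(\beta_{t-1})$, set
\begin{equation}
 \beta_t=\max\Bigl\{\beta_{t-1},\ \omega_{j_t}(\widehat V_{t-1}+1)^{1/2},\
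 (\kappa_{j_t}^{3/2}+2\kappa_{j_t}h_t)^{1/3}\Bigr\}.
 \label{eq:scale}
\end{equation}
\item Set $e_t=-\Theta_{t-1}/h_t$ (a fixed unit vector if $h_t=0$),
$r_t=h_t/\beta_t$, $p_t=1/(1+r_t)$, $z_t=(1-p_t)e_t$ and
$G_t=I-(1-p_t)e_te_t^\top$.
\item In the first round of each \emph{epoch} $I_j=\{t:j(\beta_t)=j\}$, reset
$(\alpha,b)=(1,0)\in\R\times\R^d$. The round is a \emph{trigger} if
$r_t(\alpha-\ip b{e_t})>\alpha^2-\nm b^2$. On a trigger, set $\epsilon_t=1/4$
and add $(r_t/2)(1,e_t)$ to $(\alpha,b)$. Otherwise set $\epsilon_t=0$.
\item Draw $Z_t\sim\mathrm{Bernoulli}(p_t)$ and an independent uniform unit
vector $U_t$. Play $a_t=(1-Z_t)e_t+Z_tG_t^{1/2}U_t$. With
$\nu_t=d^2\ell_{j_t}^2/(4\beta_t^2)$, set
\[
 \est_t=(1-Z_t)Y_te_t+\frac{dZ_tY_t}{p_t+\nu_tY_t^2}\,G_t^{1/2}U_t.
\]
\item Set $\Theta_t=(1-\epsilon_t)\Theta_{t-1}+\est_t$ and
$\widehat V_t=\widehat V_{t-1}+q_t$, where $q_t=p_t\nm{\est_t}_{G_t}^2$.
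\end{enumerate}
Everything in the first three items is predictable, and $\E_ta_t=z_t$. For
$\kappa=\kappa_{j_t}$, AM--GM gives
$\kappa\beta_t\le(\beta_t^3+2\kappa^{3/2})/3$, so \eqref{eq:scale} implies
$\kappa(\beta_t+h_t)\le\beta_t^3$. That is,
\begin{equation}
 \beta_t^2p_t\ge\kappa_{j_t},\qquad\text{and hence}\qquad
 1+r_t=1/p_t\le4^{j+1}\quad\text{for }t\in I_j.
 \label{eq:floor}
\end{equation}

\subsection{Moments, triggers and concentration}

Write $|g|_t=\sqrt{p_t}\,\nm g_{G_t^{-1}}$, $s_t=\nm{\theta_t}_{G_t}\le1$,
$Q_t=p_t\nm{\est_t}^2$ and $\xi_t=\est_t-\E_t\est_t$.

\begin{lemma}[One round]
\label{lem:round}
In every round:
\begin{itemize}
\item[(a)] $q_t\le Q_t\le|\est_t|_t^2\le\beta_t^2/\ell_{j_t}^2$, and
$|\theta_t|_t\le\beta_t/\ell_{j_t}$;
\item[(b)] $\E_tQ_t\le2ds_t^2$ and $\E_t|\xi_t|_t^2\le3ds_t^2$;
\item[(c)] $|\theta_t-\E_t\est_t|_t\le d\ell_{j_t}s_t^2/(\beta_t\sqrt{j_t+1})$;
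\item[(d)] $ds_t^2\lesssim\E_tq_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the past, drop the index $t$, and write $\ell=\ell_{j_t}$. Put
$\chi=\ip e\theta$, $Y=\ip U{G^{1/2}\theta}$ and $k=dY/(p+\nu Y^2)$. Then
$\est=\chi e$ if $Z=0$, and $\est=kG^{1/2}U$ if $Z=1$. For unit $u$ we have
$\E\ip Uu^2=1/d$ and $\E\ip Uu^4=3/\{d(d+2)\}\le3/d^2$.

(a) Use $pG\preceq pI\preceq pG^{-1}\preceq I$ and
$pk^2\le d^2/(4\nu)=\beta^2/\ell^2$. The vectors $\chi e$ and $\theta$ have
length at most $1$, and $1\le\beta/\ell$ by \eqref{eq:floor}.

(b) We have $p\chi^2\le s^2$ and $p^2\E k^2\le d^2\E Y^2=ds^2$. The claims
follow from $\E Q\le p\chi^2+p^2\E k^2$ and
$\E|\xi|^2\le\E|\est-\chi e|^2\le2p^2\E k^2+2p\chi^2$.

(c) Since $\theta=(1-p)\chi e+G^{1/2}\E[dYU]$, the bias is
$G^{1/2}\E[(dY-pk)U]$. The scalar $dY-pk$ is at most $d\nu|Y|^3/p$ in
absolute value. By H\"older's inequality,
\[
 |\theta-\E\est|\le\frac{d\nu}{\sqrt p}\sup_{\nm u=1}\E\bigl|Y^3\ip Uu\bigr|
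 \le\frac{3\nu s^3}{d\sqrt p}=\frac{3d\ell^2s^3}{4\beta^2\sqrt p}.
\]
Now use $\beta\sqrt p\ge\ell\sqrt{j_t+1}$, from \eqref{eq:floor}.

(d) Assume $s>0$ and put $X=\sqrt d\,Y/s$, so that $\E X^2=1$ and
$\E X^4\le3$. By \eqref{eq:floor}, $\nu/p\le d/4$. Hence
\[
 \E q\ge p^2\,\E\bigl[k^2\nm{GU}^2\bigr]
 \ge ds^2\,\E\frac{X^2(1-\ip Ue^2)}{(1+X^2/4)^2}.
\]
The Paley--Zygmund inequality gives
$\Prob(X^2\ge1/4)\ge(3/4)^2/\E X^4\ge3/16$, and Markov's inequality gives
$\Prob(X^2>16)\le1/16$. Project $U$ onto a plane containing $e$, and let
$\varphi$ be the polar angle of the projection, measured from $e$. This angle
is uniform, so $\Prob(|\sin\varphi|<1/16)\le1/16$. Also
$1-\ip Ue^2\ge\sin^2\varphi$. The last integrand therefore exceeds a positive
absolute constant with probability at least $1/16$.
\end{proof}

Fix an epoch $I_j$. For $(x,u)\in\R^d\times\R$, define
\[
 N_t(x,u)^2=\nm x^2+u^2+\sum_{\substack{i\in I_j,\ i\le t\\ \epsilon_i>0}}
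 \frac{r_i}2\nm{x-ue_i}^2.
\]
These are predictable inner-product norms, nondecreasing in $t$. For
$t\in I_j$ we have $N_t(x,u)^2=\alpha(\nm x^2+u^2)-2u\ip bx$, with
$(\alpha,b)$ taken after the test of round $t$.

\begin{lemma}[Triggers]
\label{lem:trigger}
The epoch $I_j$ has at most $C(j+1)$ triggers. For $t\in I_j$ and all $x,u,g$,
\[
 |\ip{x-uz_t}g|\le3N_t(x,u)\,|g|_t.
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and put $D=\alpha^2-\nm b^2$. We always have
$\nm b\le\alpha-1$, and
\begin{equation}
 (\alpha\pm r/2)^2-\nm{b\pm re/2}^2=D\pm r(\alpha-\ip be).
 \label{eq:D}
\end{equation}
So each trigger at least doubles $D$. After $m$ triggers, \eqref{eq:floor}
gives $2^m\le\alpha^2\le(1+m4^{j+1})^2$, and thus $m\lesssim j+1$.

We claim that $(r/2)\nm{x-ue}^2\le N(x,u)^2$. On a trigger this holds by
definition. Otherwise $r\le D/(\alpha-\nm b)\le2\alpha$, so \eqref{eq:D} gives
$\alpha-r/2\ge\nm{b-re/2}$. Then
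\[
 N(x,u)^2-\tfrac r2\nm{x-ue}^2
 =(\alpha-r/2)(\nm x^2+u^2)-2u\ip{b-re/2}x\ge0.
\]
It follows that $\nm{x-ue}^2/p=(1+r)\nm{x-ue}^2\le4N(x,u)^2$. Since
$x-uz=(x-ue)+upe$, we get $\nm{x-uz}_G\le3\sqrt p\,N(x,u)$. Finish with
Cauchy--Schwarz.
\end{proof}

Let $I_j'$ be $I_j$ without its first round. Membership of $I_j'$ is
predictable, and $j_t=j$ on $I_j'$. Write $\sum'$ for a sum over $t\in I_j'$
with $t\le T$, and put $S_T=d\sum's_t^2$.

\begin{lemma}[One epoch]
\label{lem:epoch}
With probability at least $1-3e^{-\ell_j}$, for all $T$ and all unit $v$:
\begin{itemize}
\item[(a)] $\sum'Q_t\le4S_T+4B_j^2/\ell_j$;
\item[(b)] $S_T\lesssim(j+1)B_j^2/\ell_j$;
\item[(c)] $\sum_{t\in I_j,\,t\le T}\ip{v-z_t}{\est_t-\theta_t}
\lesssim B_j\sqrt{j+1}\,N_T(v,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K=4B_j^2/\ell_j^2$, and let $X_t$ be adapted with values in $[0,K]$ on
$I_j'$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. By Ville's
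inequality, each of
\[
 \textstyle\sum'X_t\le2\sum'\E_tX_t+K\ell_j,\qquad
 \sum'\E_tX_t\le2\sum'X_t+2K\ell_j
\]
therefore holds for all $T$ with probability at least $1-e^{-\ell_j}$. The
first, with $X_t=Q_t$, gives (a) by Lemma~\ref{lem:round}(a,b). The rule
\eqref{eq:scale}, at the last round of the sum, gives
$\sum'q_t\le4B_j^2/\omega_j^2+K$. So the second, with $X_t=q_t$, gives (b) by
Lemma~\ref{lem:round}(d).

For (c), first consider any finite-dimensional inner-product space. The
Hessian of $m\mapsto\cosh\nm m$ is at most $(\cosh\nm m)I$. Also
$\cosh\nm{m+u\zeta}\le e^u\cosh\nm m$ for $u\ge0$ and $\nm\zeta\le1$. Since
$\int_0^1(1-u)e^u\,du\le1$, Taylor's theorem shows that a centred random
$\zeta$ with $\nm\zeta\le1$ satisfies
\begin{equation}
 \E\cosh\nm{m+\zeta}\le(1+\E\nm\zeta^2)\cosh\nm m.
 \label{eq:cosh}
\end{equation}
Let $\zeta_t$ be the linear functional $(x,u)\mapsto\ip{x-uz_t}{\xi_t}$ if
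$t\in I_j'$, and zero otherwise. Let $N_t^*$ be the norm dual to $N_t$.
Lemmas~\ref{lem:round} and~\ref{lem:trigger} give
$N_t^*(\zeta_t)\le12B_j/\ell_j$ and $\E_tN_t^*(\zeta_t)^2\le27ds_t^2$. Put
$\mu=\ell_j/(12B_j\sqrt{j+1})$. The dual norms are predictable and
nonincreasing, so by \eqref{eq:cosh} the process
$\cosh\{\mu N_T^*(\sum'\zeta_t)\}\,e^{-27\mu^2S_T}$ is a supermartingale.
Outside a third event of probability $e^{-\ell_j}$, Ville's inequality and (b)
give
\[
 \textstyle N_T^*(\sum'\zeta_t)\le(\ell_j+\log2)/\mu+27\mu S_T
 \lesssim B_j\sqrt{j+1}.
\]
Evaluating at $(v,1)$ bounds the noise on $I_j'$. By
Lemmas~\ref{lem:round}(c) and~\ref{lem:trigger}, the bias on $I_j'$
contributes at most $3N_T(v,1)\,\ell_jS_T/(B_j\sqrt{j+1})$, which has the
required size by (b). The first round of the epoch contributes at most
$CB_jN_T(v,1)$, by Lemmas~\ref{lem:round}(a) and~\ref{lem:trigger}.
\end{proof}

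\subsection{Proof of Theorem~\ref{thm:qix}}

Work on the event that Lemma~\ref{lem:epoch} holds for every $j$. It fails
with probability at most $3\delta/8$. Fix $T$, and put $n=j(\beta_T)+1$ and
$\Lambda=\ell_0+\log\log(e^2T)$.

\step{1}{Bound the regret by the scale}
For unit $v$, let $\Gamma_t=\nm{\Theta_t}+\ip v{\Theta_t}\ge0$ and
\[
 \Phi_t(\Theta)=\beta_t\Psi(\Theta/\beta_t)+\ip v\Theta
 =\nm\Theta+\ip v\Theta-\beta_t\log(1+\nm\Theta/\beta_t).
\]
This function is convex in $\Theta$ and nonincreasing in $t$, and
$\nabla\Phi_t(\Theta_{t-1})=v-z_t$. We have
\begin{align*}
 \Phi_t((1-2\epsilon_t)\Theta_{t-1})-\Phi_t(\Theta_{t-1})
 &\le-2\epsilon_t\Gamma_{t-1}+4\epsilon_t\beta_t,\\
 \Phi_t(\Theta_{t-1}+2\est_t)-\Phi_t(\Theta_{t-1})
 &\le2\ip{v-z_t}{\est_t}+10Q_t/\beta_t.
\end{align*}
The first line holds because halving $\Theta$ lowers the logarithm by at most
$\log2$. The second is Lemma~\ref{lem:taylor} with $h=2\est_t/\beta_t$, for
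which $p_t\nm h\le2/\ell_0\le4/5$. The state $\Theta_t$ is the midpoint of the
two new arguments. Averaging the two lines and telescoping gives
\[
 \sum_{t\le T}\ip{z_t-v}{\theta_t}+\Phi_T(\Theta_T)
 \le\sum_{t\le T}\Bigl\{\ip{v-z_t}{\est_t-\theta_t}-\epsilon_t\Gamma_{t-1}
 +\frac{5Q_t}{\beta_t}+2\epsilon_t\beta_t\Bigr\}.
\]
Consider the rounds of epoch $j$, and write $N=N_T(v,1)$. Since
$\Gamma_{t-1}=\beta_t(r_t/2)\nm{v-e_t}^2$, Lemma~\ref{lem:epoch}(c) bounds the
total of the first two terms by
\[
 CB_j\sqrt{j+1}\,N-\tfrac14B_j(N^2-2)\lesssim(j+1)B_j.
\]
The third term totals at most $C(j+1)B_j$ by Lemma~\ref{lem:epoch}(a,b), with
Lemma~\ref{lem:round}(a) for the first round. So does the fourth, by the
trigger count. Summing over $j<n$ gives at most $Cn\beta_T$. Finally,
$\nm{\est_T}\le\beta_T/p_T$ and \eqref{eq:floor} give
$1+\nm{\Theta_T}/\beta_T\le2/p_T\le2\cdot4^n$, so
$\Phi_T(\Theta_T)\ge\Gamma_T-Cn\beta_T$. Thus, for every unit $v$,
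\begin{equation}
 \sum_{t\le T}\ip{z_t-v}{\theta_t}+\Gamma_T\le Cn\beta_T.
 \label{eq:reduction}
\end{equation}

\step{2}{Bound the state}
Take $v$ in the direction of $\Theta_T$. Then $\Gamma_T=2\nm{\Theta_T}$, and
the sum in \eqref{eq:reduction} is at least $-2T$. The same applies at all
earlier times, so
\begin{equation}
 h_t\le T+Cn\beta_T\qquad(t\le T).
 \label{eq:state}
\end{equation}

\step{3}{Bound the scale}
We may assume $\tau:=T/\ell_0\ge1$, since otherwise
$\Reg_T\le2T\le2\sqrt{T\ell_0}$. We show that
\begin{equation}
 n\beta_T\lesssim\sqrt{dT\log(eT)\Lambda}.
 \label{eq:goal}
\end{equation}
Put $\rho=\beta_T/\beta_0\ge2^{n-1}$, and note that
$\beta_0\sqrt\tau\le\sqrt{2dT\ell_0}$. This settles the case $\rho=1$.
Otherwise let $t\le T$ be the last round in which the scale rose. Then
$\beta_t=\beta_T$, and $t\ge2$ because $\beta_1=\beta_0$.

Suppose the third entry of \eqref{eq:scale} attains the maximum. From
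$\kappa_{j_t}\le n^3\beta_0^2$, \eqref{eq:state} and $\beta_0\ge\ell_0$ we get
$\rho^3\lesssim n^{9/2}+n^3\tau+n^4\rho$, so $\rho\lesssim n^2\tau^{1/3}$.
Since $n^4\lesssim\sqrt\rho$, we obtain
$n\rho\lesssim(\rho/n^2)^{3/2}\lesssim\sqrt\tau$. This gives \eqref{eq:goal}.

Suppose instead that $\beta_T^2=\omega_i^2(\widehat V_{t-1}+1)$, where
$i=j_t$. The rule \eqref{eq:scale} in round $t-1$ and
Lemma~\ref{lem:round}(a) give
$\beta_T^2\le(1+\omega_0^2/\ell_0^2)\beta_{t-1}^2\le2\beta_{t-1}^2$, so
$i+1\le n\le i+2$. By Lemma~\ref{lem:epoch}(a), with
Lemma~\ref{lem:round}(a) for the first round of each epoch,
\[
 \widehat V_{t-1}\le4dT+\sum_{j\le i}\frac{8B_j^2}{\ell_0}
 \le4dT+\frac{11\beta_T^2}{\ell_0}.
\]
As $\omega_i^2\le\ell_0/48$, the last term can be absorbed, leaving
$\beta_T^2\lesssim\omega_i^2dT\lesssim\ell_{n-1}dT/n$. In particular
$\rho^2\lesssim T$, so $n\lesssim\log(eT)$ and $\ell_{n-1}\lesssim\Lambda$.
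Then $n\beta_T\lesssim\sqrt{n\ell_{n-1}dT}$ gives \eqref{eq:goal}.

\step{4}{Add the sampling noise}
The increments $\ip{a_t-z_t}{\theta_t}$ are conditionally centred and at most
$2$ in absolute value. By the maximal Azuma--Hoeffding inequality, one of
their first $2^k$ partial sums exceeds $\sqrt{8\cdot2^k\ell_k}$ with
probability at most $e^{-\ell_k}$. A union bound over $k\ge0$ costs
$\delta/8$. Taking $k=\lceil\log_2T\rceil$ gives
$\sum_{t\le T}\ip{a_t-z_t}{\theta_t}\lesssim\sqrt{T\Lambda}$ for all $T$. Add
this to \eqref{eq:reduction} at a best comparator, which can be taken to be a
unit vector. Now \eqref{eq:goal} and $\ell_0\le3\log(e/\delta)$ give
\eqref{eq:mayo}.\qed

\end{document}
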